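\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem{Alg}{Algorithm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathit{err}}
\newcommand{\poi}{\mathit{poi}}
\newcommand{\Poi}{\mathit{Poi}}
\newcommand{\algbox}[3]{\begin{center}\fbox{\parbox{6in}{\small
\begin{Alg}\label{#1}\textsc{#2}\\[.1cm]\upshape #3\end{Alg}}}\end{center}}

\title{Instance Optimal Learning Against Arbitrary Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a competitor may know in advance about a discrete distribution before it becomes impossible to match its $\ell_1$ error. Valiant and Valiant showed that a competitor who knows the unlabeled vector of probabilities can be matched up to a vanishing additive term. We determine how far this guarantee extends. Let the competitor be \emph{any} algorithm that receives $n$ samples, together with $b$ bits of advice about the \emph{labeled} distribution, and assigns probabilities to the elements it has seen. The best possible additive term is then $\Theta\big(1/\sqrt{\log(2+\sqrt n/b)}\big)$. Thus no symmetry is needed, one bit of advice is as hard to match as $n^{0.49}$ bits, and instance optimality fails at $\sqrt n$ bits. More generally, if the competitor may name $k\ge n$ elements, seen or unseen, and we receive $s\le n$ extra samples, the best additive term is
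\[
\Theta\left(\min\left\{1,\sqrt{\frac{k}{n\log(2+(s+\sqrt n)/b)}}\right\}\right).
\]
The lower bound hides a codeword in a sequence of moment-matched random probabilities.

The matching algorithm yields a result of independent interest. Estimating the $\ell_1$ error of a vector with $n$ entries from fresh samples takes $\Theta(n/\log n)$ of them. Cross-validation, however, succeeds for every learner that outputs such vectors as soon as the number of held-out samples tends to infinity, however slowly.
\end{abstract}

\section{Introduction}

What is prior knowledge worth to someone who is learning a discrete distribution from samples? Which kinds of knowledge can one do without?

Valiant and Valiant~\cite{VV15} answered these questions for knowledge of the distribution's shape. They gave one algorithm whose expected $\ell_1$ error, on every distribution $p$, is within $o(1)$ of that of the best algorithm that is told the unlabeled vector of probabilities of $p$. Here $o(1)$ depends only on the sample size $n$, and no multiplicative factor is lost. Most prior knowledge, though, concerns the labels. The next two examples show that such knowledge gives a stronger benchmark, and that the usual ways of competing with it fall short.

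\begin{example}
Suppose $n/2$ elements have probability $\frac1{2n}$ and $n/2$ have probability $\frac3{2n}$. An algorithm that knows only this cannot tell which kind an element seen once belongs to, and it makes constant error on the observed elements. An algorithm that is also told ``the heavy elements are the even ones'' makes no error on them.
\end{example}

\begin{example}
Suppose you have $n$ words of text and many algorithms for de-noising their frequencies, each built around a dictionary for a different genre. You would like to do as well as the best one. You could hold out some words and run a tournament among the outputs, but this loses a factor of up to $3$~\cite{Yat,BKM}. You could instead estimate the error of each output from the held-out words, but in the worst case this takes $\Theta(n/\log n)$ of them~\cite{VVfocs}. The algorithms come with no promise about what happens when that much of their input is removed.
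\end{example}

We model prior knowledge as \emph{advice}. A helper who knows $p$ exactly, but does not see the samples, sends $b$ bits to an arbitrary algorithm. Equivalently, there is a known family of $2^b$ learners, and the benchmark on $p$ is whichever has the least expected error $\err(A,p)=\E\|p-A(\text{samples})\|_1$. Call a learner \emph{conservative} if, like the algorithm of~\cite{VV15}, it gives probability zero to every element it has not seen. Our first result is a lower bound, and a matching algorithm, for competing with such learners on the same number of samples.

\begin{theorem}\label{thm:main}
Let $n$ be sufficiently large, let $b\ge1$ be an integer, and put $\eps=1/\sqrt{\log(2+\sqrt n/b)}$. All learners below use $n$ samples.
\begin{enumerate}
\item There are conservative learners $A_1,\dots,A_{2^b}$ such that every learner $B$, conservative or not, has
\[
\err(B,p)\ge\min_a\err(A_a,p)+\Omega(\eps)\quad\text{for some distribution }p.
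\]
\item For any conservative learners $A_1,\dots,A_{2^b}$ there is a learner $B$ with
\[
\err(B,p)\le\min_a\err(A_a,p)+O(\eps)\quad\text{for every distribution }p.
\]
\end{enumerate}
\end{theorem}

The benchmark of~\cite{VV15} can therefore be enlarged to any $2^{o(\sqrt n)}$ conservative learners, however they use the labels. It cannot be enlarged to arbitrary families of $2^{c\sqrt n}$ learners for any constant $c>0$.

There are two further ways to change the comparison. The competitors could guess elements that they have not seen, and we could be compensated with extra samples. Say that a learner has \emph{width} $k$ if its output has at most $k$ nonzero entries. One formula covers both changes.

\begin{theorem}\label{thm:general}
Let $n$ be sufficiently large, and let $k\ge n$, $b\ge1$ and $0\le s\le n$ be integers. Both parts of Theorem~\ref{thm:main} hold for learners $A_a$ of width $k$ that use $n$ samples, and learners $B$ that use $n+s$ samples, with
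\[
\eps=\min\left\{1,\sqrt{\frac{k}{n\log(2+(s+\sqrt n)/b)}}\right\}.
\]
In the first part, the distributions and the outputs of the $A_a$ are supported on a fixed set of $k$ elements.
\end{theorem}

In particular, this is the optimal additive term against completely unrestricted learners on a known domain of size $k\ge n$.

The theorem gives an exchange rate between knowledge and data. To come within a small $\eps$ of every competitor with $b$ bits of advice, it is necessary and sufficient that
\[
s+\sqrt n\ \ge\ b\cdot e^{\Theta(k/(n\eps^2))}.
\]
That is, the first $\sqrt n$ samples are free, and the price of a bit is exponential in both $1/\eps^2$ and $k/n$. For $b=1$ the additive term vanishes exactly when $k=o(n\log n)$, the same scale that limits extrapolation in~\cite{VV15}. As the advice grows, this logarithmic room shrinks, and it is gone when $b$ reaches $s+\sqrt n$. We do not treat the ranges $k<n$ and $s>n$, and we do not optimize constants.

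\subsection{Our Approach}

We sketch the case $k=n$. The lower bound attaches a hidden bit to each domain element and draws the element's probability from one of two priors, according to the bit. The priors share about $G$ moments, so the element's count carries only $\eta=e^{-\Omega(G)}$ information about the bit. Their \emph{medians}, however, differ by a relative amount $1/\sqrt G$, and $\ell_1$ error is governed by medians. The bits are thus exponentially faint but polynomially valuable.

We then take the string of bits from a random list. The information in the sample fluctuates by about $\sqrt{n\eta}$ at most, and $s$ more samples add at most about $s\eta$. If the logarithm of the list size lies below this narrow window, the string can be decoded. If it lies above, the list gives almost no help with any single bit. The advice only has to shorten the list enough to cross the window.

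For the upper bound we estimate the error of each competitor by approximating $|p(x)-q(x)|$ with a polynomial in $p(x)$. The unbiased estimate of $p(x)^j$ checks whether $j$ held-out samples all equal $x$. With few held-out samples this almost never happens, so a single split of the data is useless. We show that the average over \emph{all} splits is accurate, with no stability assumption on the learner.

\begin{proposition}\label{prop:validate}
Let $A_1,\dots,A_{2^b}$ be learners of width $k$ that use $r\le k$ samples, and let $m\ge2b\ge 2$. For a list $S$ of $r+m$ samples from $p$, let $L_a(S)$ be the expected $\ell_1$ error of $A_a$ on $r$ entries of $S$ chosen at random without replacement. There are statistics $\widehat L_a(S)$, not depending on $p$, such that for every $p$,
\[
\E\max_a|\widehat L_a(S)-L_a(S)|=O\left(\sqrt{\frac{k}{r\log(m/b)}}\right).
\]
\end{proposition}

For $k=r$ the bound does not depend on $r$. So few samples are held out that, when none are to spare, we can replace them with forgeries.

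\subsection{Related Work}

Competitive distribution estimation was developed by Valiant and Valiant~\cite{VV15} for $\ell_1$ distance, and by Orlitsky and Suresh~\cite{OS} for KL divergence. Later work gave instance-dependent additive terms~\cite{HO} and the optimal KL rate up to logarithmic factors~\cite{HNSW}. The benchmarks in these papers are invariant under relabeling, and the proofs use this invariance.

\medskip\noindent\textbf{Hypothesis selection.}
Among fixed candidate distributions, one can select a candidate within a factor $3$ of the best~\cite{Yat}. The factor becomes $2$ if any output is allowed~\cite{BKM}, and on large domains $2$ is optimal even for two candidates~\cite{CDSS,BKM}. Some limit on the width is therefore needed for a factor of $1$. Theorem~\ref{thm:general} identifies this limit, for candidates that are themselves computed from the full sample.

\medskip\noindent\textbf{Evaluating arbitrary algorithms.}
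That averaging over splits is never worse than a single hold-out is a convexity argument of Blum, Kalai and Langford~\cite{BKL}. We apply it once for each factor of $p(x)^j$, in a setting where the single hold-out fails. Forging samples by resampling and shuffling is the \emph{sample amplification} method of Axelrod et al.~\cite{AGSV,AGHSV}, which we adapt to unbounded supports. The work closest to our upper bound is that of Feldman, Kale, Majid and Talwar~\cite{FKMT}. They use amplification to estimate a \emph{linear} functional of $p$ chosen from the data by an arbitrary rule. We need a nonsmooth nonlinear functional, for exponentially many rules at once. On the other hand, we need only its average over subsamples.

\medskip\noindent\textbf{Moment matching and coding.}
Polynomial approximation and moment-matched priors are standard in property estimation~\cite{VVstoc,VVfocs,WY}. In particular, the rate $\sqrt{k/(n\log n)}$ is familiar from estimating the $\ell_1$ distance to a fixed distribution~\cite{JHW}. Our coding argument uses Shannon's threshold decoder~\cite{Sha} and the soft covering argument of Wyner and of Han and Verd\'u~\cite{Wyn,HV}. The width of the window between the two is governed by channel dispersion~\cite{PPV}. That good codes do not help to estimate individual symbols when decoding fails was observed in~\cite{PSS}. What is new here is the use of moment matching to build a channel with exponentially small dispersion whose input still matters in $\ell_1$.

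\medskip\noindent\textbf{Relation to~\cite{VV15}.}
The analysis in~\cite{VV15} shows that their benchmark is matched, up to $o(1)$, by a table that assigns one probability to each count below $\log^2n$ and uses empirical probabilities for larger counts. Rounded to multiples of $1/n^2$, such a table takes $O(\log^3n)$ bits. Their benchmark is thus, up to $o(1)$, one particular family in Theorem~\ref{thm:main}. The observation that medians govern $\ell_1$ error is theirs. Our algorithm never reconstructs the unlabeled vector, and our proofs do not use their results.

\subsection{Definitions}

The domain is the set of nonnegative integers. Logarithms are natural, and all hidden constants are absolute.

\begin{definition}
A \emph{learner using $n$ samples} is a possibly randomized map $A$ from sequences of $n$ domain elements to vectors $q$ indexed by the domain. Its error $\err(A,p)$ is the expectation of $\|p-q\|_1$ when the input consists of independent draws from $p$.
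\end{definition}

Replacing negative entries by zero does not increase the error, and neither does replacing an output with $\|q\|_1>2$ by the zero vector. We therefore assume throughout that $q\ge0$ and $\|p-q\|_1\le3$.

\begin{definition}
$\Poi(\lambda)$ denotes the Poisson distribution with mean $\lambda$, and $\poi(\lambda,y)=e^{-\lambda}\lambda^y/y!$.
\end{definition}

Besides standard probabilistic inequalities, we quote only Timan's theorem~\cite[Chapter~8]{DL}.

\begin{fact}\label{fact:timan}
For every $1$-Lipschitz function $f$ on $[0,1]$ and integer $D\ge1$, there is a polynomial $P$ of degree at most $D$ with $|f(v)-P(v)|=O(\sqrt v/D+1/D^2)$ for all $v\in[0,1]$.
\end{fact}

\section{Hiding a codeword}\label{sec:lower}

This section constructs the hard instances for both theorems. The proofs are in Appendix~\ref{ap:lower}. We begin with two priors for the rate at which a single element appears. Each has a dominant atom, the two atoms are in different places, and yet the resulting counts look alike.

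\begin{lemma}\label{lem:pair}
There are an absolute constant $\alpha>0$ and a positive integer $\ell_0$ with the following property. For every sufficiently large integer $G$ and every integer $\ell\in[\ell_0,2\sqrt G]$, there are finitely supported distributions $\mu_0,\mu_1$ on $[0,G]$ with a common mean $\bar u$, and points $u_0$ and $u_1=u_0+\Delta$, such that for $z\in\{0,1\}$:
\begin{enumerate}
\item $\mu_z(\{u_z\})\ge0.8$ and $|u_z-\bar u|\le\bar u/100$;
\item $\bar u=\Omega(\ell^2/G)$, $\bar u\le\ell^2/(800G)$, and $\Delta=\Omega(\ell/G)$;
\item $\int|\lambda-u_z|\,\lambda^j\,d\mu_z(\lambda)\le\bar u^{\,j-1}\Delta/200$ for $j=1,2$;
\item for every $t\in[0,6]$, the mixtures $\int\Poi(t\lambda)\,d\mu_0$ and $\int\Poi(t\lambda)\,d\mu_1$ are within total variation distance $\eta:=e^{-\alpha G}$.
\end{enumerate}
\end{lemma}

We use these priors in two ways. The second makes it pointless to guess unseen elements, so that conservative learners are at no disadvantage.

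\begin{definition}\label{def:cell}
A \emph{cell at time $t$} consists of a uniform bit $z$, a rate $\lambda$, and a count $Y\sim\Poi(t\lambda)$. It comes with an \emph{informed guess} $\psi(z,Y)$ of the rate.
\begin{itemize}
\item In a \emph{plain} cell, $\lambda\sim\mu_z$ and $\psi(z,y)=u_z$.
\item In a \emph{diluted} cell, $\lambda=0$ with probability $1/2$ and $\lambda\sim\mu_z$ otherwise, and $\psi(z,y)=u_z\one[y\ge1]$.
\end{itemize}
\end{definition}

The next two lemmas say that the bit is valuable, and that it is faint.

\begin{lemma}\label{lem:gain}
Let $\gamma=\Delta/5$ for a plain cell and $\gamma=\bar u\Delta/15$ for a diluted cell. At any time $t\in[1,6]$, every function $g$ satisfies
\[
\E|\lambda-g(Y)|\ge\E|\lambda-\psi(z,Y)|+\gamma .
\]
\end{lemma}

Let $W_{t,z}$ be the law of $Y$ given $z$, and let $W_t=(W_{t,0}+W_{t,1})/2$. Define the information density $\imath_t(z;y)=\log(W_{t,z}(y)/W_t(y))$ and its mean $I(t)=\E\,\imath_t(z;Y)$.

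\begin{lemma}\label{lem:info}
For either kind of cell and $t\in[1,6]$, we have $0\le I(t)\le\eta$ and $\E\,\imath_t(z;Y)^2\le\eta$. For every $\delta\in(0,4]$ there is a time $t_-\in[1,2)$ with $I(t_-+\delta)-I(t_-)\le\delta\eta$.
\end{lemma}

For Theorem~\ref{thm:general} we use plain cells. For Theorem~\ref{thm:main} we use diluted cells and set $k=n$ and $s=0$. In both cases put $K=(s+\sqrt n)/b$ and
\[
G=\Big\lceil G_0+\frac8\alpha\log(2+K)\Big\rceil,\quad
\ell=\max\Big\{\ell_0,\Big\lceil\sqrt{\tfrac{nG}{k}}\Big\rceil\Big\},\quad
d=\Big\lfloor\frac{nG}{\ell^2}\Big\rfloor-1,\quad
\delta=\frac{3(s+2G\sqrt n)}n .
\]
Here $G_0$ is a large absolute constant. We take $n$ large in terms of $G_0$, so that $G\le(9/\alpha)\log n$ and the constants in the error terms below do not depend on $G_0$. These choices give
\begin{equation}\label{eq:params}
\ell\le2\sqrt G,\qquad \frac{nG}{2\ell^2}\le d<\min\{k,nG\},\qquad d\bar u\le\frac n{800},\qquad\delta\le4,\qquad\eta\le(2+K)^{-8}.
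\end{equation}
Take $t_-$ from Lemma~\ref{lem:info}. Set $t_+=t_-+\delta\le6$ and $\Lambda=(n-G\sqrt n)/t_-\in[n/3,n]$. Then
\begin{equation}\label{eq:times}
t_-\Lambda=n-G\sqrt n,\qquad t_+\Lambda\ge n+s+G\sqrt n .
\end{equation}

\begin{definition}\label{def:instance}
A word $z\in\{0,1\}^d$ generates a random distribution $p$ on $\{0,\dots,d\}$ as follows. For $i=1,\dots,d$, draw $\lambda_i$ independently as in a cell with bit $z_i$. Let $\lambda_0=\Lambda-d\,\E\lambda_1$, a constant that does not depend on $z$ and is at least $n/4$. Set $p(i)=\lambda_i/\sum_j\lambda_j$.
\end{definition}

To sample from $p$, run independent Poisson processes with rates $\lambda_0,\dots,\lambda_d$ and list the labels of the arrivals in order. Given the rates, this list consists of independent draws from $p$. The competitors read its first $n$ entries, and $B$ reads its first $n+s$. Let $Y^-$ and $Y^+$ be the vectors of counts of elements $1,\dots,d$ at times $t_-$ and $t_+$.

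A \emph{book} is a list of words. Given $2^b$ books of equal length, the \emph{real} experiment picks a uniform book $a$ and a uniform entry $z$ of that book, and then generates $p$ and the arrivals. The \emph{ideal} experiment picks $z$ uniformly from $\{0,1\}^d$ instead. Let $\eps_i$ be the total variation distance between the laws of $(z_i,Y^+)$ in the two experiments.

\begin{lemma}\label{lem:books}
There are $2^b$ books of equal length such that $\frac1d\sum_{i=1}^d\eps_i=O(G^{-4})$, and such that in the real experiment $z$ can be recovered from $a$ and the first $n$ samples with probability $1-O(1/G)$.
\end{lemma}

The advice is the name of the book. A learner who has it can make the informed guess in every cell, while a learner who lacks it faces cells that might as well be independent. Appendix~\ref{ap:assemble} shows that their errors differ by at least $d\gamma/n-O(1/G)=\Omega(1/\ell)$.

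\section{Validating the learners}\label{sec:upper}

We now describe the statistics of Proposition~\ref{prop:validate}. Put
\[
D=\Big\lfloor\frac18\log\frac mb\Big\rfloor,\qquad\tau=\frac{40D}r .
\]
If $k>rD$, then $\log(m/b)<8(D+1)\le16k/r$, and the proposition holds with $\widehat L_a=0$. So we assume $k\le rD$, and in particular $D\ge1$.

For $c,y\ge0$ let $\phi_c(y)=|y-c|-y$. This function is $2$-Lipschitz, it satisfies $\phi_c(0)=c$ and $\phi_0\equiv0$, and
\[
\|p-q\|_1=1+\sum_x\phi_{q(x)}(p(x)).
\]
At most $k$ terms of this sum are nonzero. For rare elements we replace $\phi_c$ by a polynomial.

\begin{lemma}\label{lem:poly}
For each $c\ge0$ there are coefficients $\beta_1(c),\dots,\beta_D(c)$ of magnitude $O(6^D)$, all zero when $c=0$, such that
\[
\Big|\phi_c(y)-c-\sum_{j=1}^D\beta_j(c)\,\tau^{1-j}y^j\Big|=O\Big(\frac{\sqrt{y\tau}}D+\frac\tau{D^2}\Big)\qquad\text{for all }y\in[0,\tau].
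\]
\end{lemma}

Let $Z_1,\dots,Z_{r+m}$ be a uniformly random reordering of $S$. Let $T=(Z_1,\dots,Z_r)$, and let $N_x$ be the number of occurrences of $x$ in $T$. Put
\[
J_j(x)=\one[Z_{r+1}=\dots=Z_{r+j}=x],\qquad J_0(x)=1 .
\]
We write $\langle\cdot\rangle$ for the expectation over the reordering and the learner's coins, with $S$ fixed. Thus $L_a(S)=\langle\|p-A_a(T)\|_1\rangle$.

\algbox{alg:select}{Validate and Select}{
\textbf{Input:} Learners $A_1,\dots,A_{2^b}$ using $r$ samples, and a list $S$ of $r+m$ samples.\\
\textbf{Output:} A labeled vector.
\begin{itemize}
\item For each $a$, writing $q=A_a(T)$, compute
\[
\widehat L_a=\Big\langle1+\sum_{x:N_x>D}\phi_{q(x)}\Big(\frac{N_x}r\Big)+\sum_{x:N_x\le D}\Big(q(x)+\sum_{j=1}^D\beta_j(q(x))\,\tau^{1-j}J_j(x)\Big)\Big\rangle .
\]
\item Let $\hat a$ minimize $\widehat L_a$. Output $A_{\hat a}(T)$, using a fresh reordering and fresh coins.
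\end{itemize}}

The term of degree $j$ carries the weight $\tau^{1-j}$, which is roughly $r^{j-1}$. The following lemma is the heart of the analysis: averaging over splits cancels this weight completely.

\begin{lemma}\label{lem:hybrid}
Fix $p$. Let $f_1,\dots,f_{2^b}$ be functions of $(x,T)$ with values in $[-1,1]$ that vanish unless $p(x)\le\tau$ and $N_x\le D$. Then for $1\le j\le D$,
\[
\E\max_a\Big|\Big\langle\sum_xf_a(x,T)\big(J_j(x)-p(x)^j\big)\Big\rangle\Big|\le j\,\tau^{j-1}\sqrt{8b/m}.
\]
\end{lemma}

These two lemmas and Proposition~\ref{prop:validate} are proved in Appendix~\ref{ap:validate}.

It remains to find $m$ samples to hold out when there are no extra ones. We forge them by copying elements that have already repeated. If few elements repeat, forgery may be impossible, but then no learner of moderate width does much better than the zero vector.

\algbox{alg:pad}{Pad}{
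\textbf{Input:} A learner $A$ using $n$ samples, and $n-m$ samples.\\
\textbf{Output:} A labeled vector.
\begin{itemize}
\item Let $C_x$ count the occurrences of $x$ in the first $h=\lfloor n/2\rfloor$ samples, and let $\rho=\frac1h\sum_x(C_x-1)_+$.
\item If $\rho<\rho_0:=(m/\sqrt n)^{2/3}$, output the zero vector.
\item Otherwise let $\nu(x)=(C_x-1)_+/(h\rho)$. Draw $m$ independent elements from $\nu$ and insert them, one at a time, at uniformly random positions in the list that follows the first $h$ samples. Run $A$ on the resulting $n$ elements.
\end{itemize}}

\begin{lemma}\label{lem:pad}
Let $n\ge16$ and $1\le m\le\sqrt n$, and let $A$ have width $k\ge n$. Algorithm~\ref{alg:pad} is a learner $A'$ of width $k$ using $n-m$ samples, and for every $p$,
\[
\err(A',p)\le\err(A,p)+O\big(\sqrt{k/n}\;(m/\sqrt n)^{1/3}\big).
\]
\end{lemma}

Appendix~\ref{ap:upper} proves this lemma and combines the two algorithms.

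\appendix

\section{Proof of the lower bounds}\label{ap:lower}

\subsection{Constructing the two priors}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
We sample one nonnegative trigonometric polynomial on two interlaced grids.

The ratio $|\int w(v)e^{\mathrm i\pi v/2}dv|^2/\int w(v)^2dv$ equals $8/\pi^2>0.81$ when $w$ is the indicator of $[0,1]$. By approximation in $L^2$, we can fix $\alpha>0$ and a smooth real function $w$ on $\mathbb R$, supported in $[0,1-\alpha]$, for which the ratio exceeds $0.8$. Let $w_j=w(j/G)$ and
\[
F(\theta)=\frac{|\sum_jw_je^{\mathrm ij\theta}|^2}{G\sum_jw_j^2}.
\]
This is a nonnegative trigonometric polynomial of degree at most $(1-\alpha)G$, with constant term $1/G$.

For $z\in\{0,1\}$ let $\Theta_z=\{\pi(2j+z)/G:0\le j<G\}$. Summing a trigonometric polynomial of degree less than $G$ over either grid gives $G$ times its constant term. Let $\theta_*=\pi(2\ell+\frac12)/G$. Define $\mu_z$ as the law of
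\[
\lambda(\theta)=\kappa G\sin^2(\theta/2),\qquad\text{where $\theta\in\Theta_z$ has probability }F(\theta-\theta_*).
\]
Here $\kappa\in(0,1)$ is a small constant chosen below. Until then, hidden constants do not depend on $\kappa$. The probabilities sum to $1$. Since $\lambda(\theta)^j$ has degree $j$, the two laws have the same moments of every order $j<\alpha G$, and in particular the same mean $\bar u$.

Let $u_z=\lambda(\pi(2\ell+z)/G)$. Its mass under $\mu_z$ is at least $F(\pm\frac{\pi}{2G})$. By convergence of Riemann sums this tends to the ratio above, so it is at least $0.8$ for large $G$. Put $u_*=\lambda(\theta_*)$. As $\theta_*\le\pi/2$ for large $G$,
\[
u_*=\Theta(\kappa\ell^2/G),\qquad\Delta=\kappa G\sin\theta_*\,\sin\frac\pi{2G}=\Theta(u_*/\ell).
\]

Next we bound the spread of $\mu_z$. By the grid summation rule and Parseval's identity,
\[
\E\,|1-e^{\mathrm i(\theta-\theta_*)}|^6=\frac{\sum_j(w_j-3w_{j-1}+3w_{j-2}-w_{j-3})^2}{\sum_jw_j^2}=O(G^{-6}),
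\]
because $w$ is smooth. Also $\big||\sin\frac\theta2|-|\sin\frac{\theta_*}2|\big|\le|\sin\frac{\theta-\theta_*}2|=\frac12|1-e^{\mathrm i(\theta-\theta_*)}|$. So, with norms taken under $\mu_z$, we have $\|\sqrt\lambda-\sqrt{u_*}\|_6=O(\sqrt{\kappa/G})=O(\sqrt{u_*}/\ell)$, and
\[
\|\lambda-u_*\|_3\le\|\sqrt\lambda-\sqrt{u_*}\|_6\,\|\sqrt\lambda+\sqrt{u_*}\|_6=O(u_*/\ell).
\]
Hence the mean $\bar u$ and the atom $u_z$ both equal $(1+O(1/\ell))u_*$. Taking $\ell_0$ large gives item~1. By H\"older's inequality, for $j=1,2$,
\[
\int|\lambda-u_z|\lambda^jd\mu_z\le\|\lambda-u_z\|_3\,\|\lambda\|_3^j=O(\Delta\bar u^{\,j}).
\]
Since $\bar u=\Theta(\kappa\ell^2/G)=O(\kappa)$, items~2 and~3 hold once $\kappa$ is a small enough constant. We also require $\kappa\le\alpha/(12e^2)$.

For item~4, expand $\poi(t\lambda,y)=\sum_{i\ge0}(-1)^i(t\lambda)^{y+i}/(y!\,i!)$. The moments of order $j=y+i$ agree when $j<\alpha G$, and otherwise differ by at most $(\kappa G)^j$. The $\ell_1$ distance between the two mixtures is therefore at most
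\[
\sum_{j\ge\alpha G}\frac{(2t\kappa G)^j}{j!}\le\sum_{j\ge\alpha G}\Big(\frac{12e\kappa}\alpha\Big)^j\le2e^{-\alpha G}.\qedhere
\]
\end{proof}

\subsection{Analyzing a single cell}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Consider a plain cell first, and let $X=|\lambda-g(Y)|-|\lambda-u_z|$. We have $X=|g(Y)-u_z|$ when $\lambda=u_z$, and $X\ge-|g(Y)-u_z|$ always. Thus
\[
\E\big[X\one[Y=y]\mid z\big]\ge\big(1.6\,\poi(tu_z,y)-W_{t,z}(y)\big)\,|g(y)-u_z| .
\]
Since $\bar u\le1/200$, we have $e^{-tu_z}\ge0.96$. For $y=0$ the first factor is at least $1.6\cdot0.96-1\ge1/2$. For $y=1$, using $W_{t,z}(1)\le t\bar u$, it is at least $(1.6\cdot0.96\cdot0.99-1)\,t\bar u\ge\bar u/2$. Averaging over $z$ and using $|g(y)-u_0|+|g(y)-u_1|\ge\Delta$ gives
\[
\E\big[X\one[Y=0]\big]\ge\Delta/4,\qquad\E\big[X\one[Y=1]\big]\ge\bar u\Delta/4 .
\]
On the other hand, $X\ge-|\lambda-u_z|$ and $\Pr[Y\ge j\mid\lambda]\le(t\lambda)^j/j!$. So item~3 of Lemma~\ref{lem:pair} gives
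\[
\E\big[X\one[Y\ge1]\big]\ge-0.03\,\Delta,\qquad\E\big[X\one[Y\ge2]\big]\ge-0.09\,\bar u\Delta .
\]
Hence $\E X\ge0.22\,\Delta$, which proves the plain case.

In a diluted cell, the event $Y=0$ contributes at least $|g(0)|(\Pr[\lambda=0]-\Pr[\lambda>0])\ge0$ to the difference of the two errors. The event $Y\ge1$ contributes half of what it does in a plain cell, so at least $\frac12(0.25-0.09)\bar u\Delta\ge\bar u\Delta/15$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Let $\sigma=(W_{t,1}-W_{t,0})/(W_{t,1}+W_{t,0})\in(-1,1)$, so that $e^{\imath_t}=1\pm\sigma$. Dilution only decreases total variation distance, so for either kind of cell $\sum_yW_t\sigma^2\le\sum_yW_t|\sigma|\le\eta$. The inequalities $\log v\le v-1$ and $v\log^2v\le(v-1)^2$ give
\[
I(t)=\sum_y\frac{W_t}2\sum_\pm(1\pm\sigma)\log(1\pm\sigma)\le\eta,\qquad
\E\,\imath_t^2=\sum_y\frac{W_t}2\sum_\pm(1\pm\sigma)\log^2(1\pm\sigma)\le\eta .
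\]
Also $I(t)\ge0$, as it is a mutual information. Finally, the increments $I(t+\delta)-I(t)$ at the times $t=1+j\delta$, for $0\le j<\lceil1/\delta\rceil$, sum to at most $\eta$. One of them is at most $\delta\eta$.
\end{proof}

\subsection{Relating arrival times to sample sizes}

Call the arrivals \emph{punctual} if at most $n$ have occurred by time $t_-$, one of these is element $0$, and at least $n+s$ have occurred by time $t_+$. Write $\lambda=(\lambda_0,\dots,\lambda_d)$.

\begin{lemma}\label{lem:punctual}
For every word $z$, the arrivals are punctual with probability $1-O(1/G)$, and $\E\|p-\lambda/\Lambda\|_1=O(1/G)$.
\end{lemma}

\begin{proof}
The total rate $\Sigma=\sum_i\lambda_i$ has mean $\Lambda$ and variance at most $dG\bar u\le nG$. So $\|p-\lambda/\Lambda\|_1=|1-\Sigma/\Lambda|$ has expectation at most $3\sqrt{G/n}=O(1/G)$. The number of arrivals by a time $t\le6$ has mean $t\Lambda$ and variance $t\Lambda+t^2\,\mathrm{Var}(\Sigma)=O(nG)$. By~\eqref{eq:times} and Chebyshev's inequality, each of the two conditions on this number fails with probability $O(1/G)$. Element $0$ is absent at time $t_-$ with probability at most $e^{-n/4}$.
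\end{proof}

\subsection{Choosing the books}

\begin{proof}[Proof of Lemma~\ref{lem:books}]
Suppose first that $b<n^{1/4}$. Then $K>n^{1/4}$, so $\eta\le n^{-2}$ by~\eqref{eq:params}. Let half of the books consist of the all-zeros word, and half of the all-ones word. The book determines $z$. Given $z_i$, the coordinates of $Y^+$ are independent in both experiments, and the law of each changes by at most $\eta$ between them. Hence $\eps_i\le d\eta\le G/n=O(G^{-4})$.

Now suppose that $b\ge n^{1/4}$. For a word $c$ and a count vector $y$, let $\imath^\pm(c;y)=\sum_{i=1}^d\imath_{t_\pm}(c_i;y_i)$. For every fixed $y$ and a uniform word $c$,
\begin{equation}\label{eq:mean1}
\E_c\,e^{\imath^\pm(c;y)}=1 .
\end{equation}
Set $\Gamma_\pm=d\,I(t_\pm)\pm G^2\sqrt{d\eta}$. In the ideal experiment, Lemma~\ref{lem:info} and Chebyshev's inequality give
\begin{equation}\label{eq:window}
\Pr[\imath^-(z;Y^-)<\Gamma_-]\le G^{-4},\qquad\Pr[\imath^+(z;Y^+)>\Gamma_+]\le G^{-4}.
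\end{equation}
The window between the two thresholds is narrow. By the choice of $t_-$, and since $d\le nG$,
\[
\Gamma_+-\Gamma_-\le d\delta\eta+2G^2\sqrt{d\eta}\le8G^3\sqrt\eta\,(s+\sqrt n)=(8G^3\eta^{1/4})(\eta^{1/4}K)\,b\le b/2 .
\]
The last step uses $\eta^{1/4}K\le1$, and $8G^3e^{-\alpha G/4}\le1/2$ for $G\ge G_0$.

Fill each book with $Q=\lceil e^{\Gamma_-}/n^2\rceil$ independent uniform words. For large $n$, the total number of entries is
\begin{equation}\label{eq:many}
H=2^bQ\ge(2/\sqrt e)^b\,e^{\Gamma_+}/n^2\ge n^2e^{\Gamma_+}.
\end{equation}
We bound both quantities in the lemma on average over the books.

\emph{Decoding with advice.} Say that an entry $c$ of book $a$ \emph{passes} if $\imath^-(c;y)\ge\Gamma_-$ for the count vector $y$ of at least one of the $n+1$ prefixes of the sample. The decoder returns a passing entry, or an arbitrary entry if none passes. When the arrivals are punctual, $Y^-$ is the count vector of such a prefix. So the true entry passes with probability $1-O(1/G)$, by Lemma~\ref{lem:punctual} and~\eqref{eq:window}. The other entries are independent of the sample. By~\eqref{eq:mean1} and Markov's inequality, one of them passes with probability at most $(Q-1)(n+1)e^{-\Gamma_-}\le2/n$. The decoder therefore fails with probability $O(1/G)$.

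\emph{Hiding each bit without advice.} Let $c^1,\dots,c^H$ be all the entries, and let $W(y)=\prod_jW_{t_+}(y_j)$. Given the books, the real probability that $(z_i,Y^+)=(\zeta,y)$ is
\[
W(y)\cdot\frac1H\sum_{h=1}^H\one[c^h_i=\zeta]\,e^{\imath^+(c^h;y)} .
\]
Its expectation over the books is the ideal probability. Split each summand according to whether $\imath^+(c^h;y)>\Gamma_+$.

By~\eqref{eq:window}, the part above the threshold has expected total mass at most $G^{-4}$, summed over $(\zeta,y)$. It contributes at most $2G^{-4}$ to the expected $\ell_1$ distance between the two laws. In the other part the summands are independent, and by~\eqref{eq:mean1} each has second moment at most $e^{\Gamma_+}$. By~\eqref{eq:many}, their average has standard deviation at most $1/n$. Multiplying by $W(y)$ and summing over $(\zeta,y)$ gives a contribution of at most $2/n$. Hence $\E\,\eps_i\le G^{-4}+1/n=O(G^{-4})$.

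By Markov's inequality, some choice of books makes both the failure probability and $\frac1d\sum_i\eps_i$ at most three times their expectations.
\end{proof}

\subsection{Proof of the first parts of Theorems~\ref{thm:main} and~\ref{thm:general}}\label{ap:assemble}

Fix the books of Lemma~\ref{lem:books}. Expectations below refer to the real experiment. Let $v$ be the expected error of the informed guess in a single cell at time $t_+$.

In both experiments, the law of $\lambda_i$ given $(z_i,Y^+)$ is the same function of $(z_i,Y_i^+)$. So the two laws of $(z_i,\lambda_i,Y^+)$ are also within $\eps_i$. In the ideal experiment the cells are independent, so Lemma~\ref{lem:gain} applies to any randomized estimate $\hat\lambda_i$ computed from $Y^+$. Clipping $\hat\lambda_i$ to $[0,G]$ only reduces its error, and makes all errors at most $G$. Therefore
\begin{equation}\label{eq:transfer}
\E|\lambda_i-\psi(z_i,Y_i^+)|\le v+G\eps_i,\qquad\E|\lambda_i-\hat\lambda_i|\ge v+\gamma-G\eps_i .
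\end{equation}
Since $d\le nG$ and $\Lambda\ge n/3$, the corrections satisfy $\frac1\Lambda\sum_iG\eps_i=O(G^{-2})$.

\emph{The competitors.} The learner $A_a$ decodes a word $\hat z$ from book $a$. It outputs $q(i)=\psi(\hat z_i,n_i)/\Lambda$ for $1\le i\le d$, where $n_i$ is the count of $i$ in its sample, and $q(0)=\lambda_0/\Lambda$ if it has seen element $0$. All other entries are zero. This learner has width at most $d+1\le k$, it satisfies $\|q\|_1\le2$, and it is conservative when the cells are diluted.

Except with probability $O(1/G)$, the arrivals are punctual and $\hat z=z$. In that case, for plain cells, $q(i)=\psi(z_i,Y_i^+)/\Lambda$ for all $i\ge1$. For diluted cells this can fail only at elements with an arrival in $(t_-,t_+]$, and then by at most $1/\Lambda$. The expected number of such arrivals is $\delta\Lambda$, and here $\delta=6G/\sqrt n=O(1/G)$ because $s=0$. By Lemma~\ref{lem:punctual} and~\eqref{eq:transfer},
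\[
\E\,\err(A_a,p)\le dv/\Lambda+O(1/G).
\]

\emph{Any learner without advice.} Let $B$ use $n+s$ samples. If at least $n+s$ arrivals occur by time $t_+$, let $\hat\lambda$ be $\Lambda$ times the output of $B$. Otherwise let $\hat\lambda=0$. The count of element $0$ at time $t_+$ is independent of the word, the rates and $Y^+$. Given all of these, the order of the arrivals up to time $t_+$ is uniform. So $\hat\lambda$ is a randomized function of $Y^+$. By Lemma~\ref{lem:punctual} and~\eqref{eq:transfer},
\[
\E\,\err(B,p)\ge\frac1\Lambda\sum_{i=1}^d\E|\lambda_i-\hat\lambda_i|-O(1/G)\ge d(v+\gamma)/\Lambda-O(1/G).
\]

\emph{The gap.} Subtracting, and using $\Lambda\le n$, some $p$ on $\{0,\dots,d\}$ has
\[
\err(B,p)-\min_a\err(A_a,p)\ge d\gamma/n-O(1/G).
\]
For plain cells, $\gamma=\Omega(\ell/G)$. The same holds for diluted cells, since there $k=n$, so $\ell\ge\sqrt G$ and $\bar u=\Omega(1)$. Hence $d\gamma/n=\Omega(1/\ell)$ by~\eqref{eq:params}. As $\ell\le2\sqrt G$, this is at least twice the $O(1/G)$ term once $G_0$ is large enough. With $G_0$ now fixed, $G=O(\log(2+K))$, and so
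\[
\frac1\ell=\Omega\Big(\min\Big\{1,\sqrt{\frac k{nG}}\Big\}\Big)=\Omega(\eps).
\]
This proves both lower bounds.\qed

\section{Proof of Proposition~\ref{prop:validate}}\label{ap:validate}

\subsection{Approximating the error by a polynomial}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
For $c>0$, apply Fact~\ref{fact:timan}, rescaled, to the $2$-Lipschitz function $f(v)=(\phi_c(\tau v)-c)/\tau$. Since $f(0)=0$, the constant term of the polynomial is $O(1/D^2)$, and we may drop it. This leaves $P(v)=\sum_{j=1}^D\beta_j(c)v^j$, which gives the stated error on substituting $v=y/\tau$.

The polynomial $P$ is $O(1)$ on $[0,1]$, so its coefficients in the basis of shifted Chebyshev polynomials $T_i(2v-1)$ are $O(1)$. The monomial coefficients of $T_i(2v-1)$ alternate in sign, so their magnitudes sum to $|T_i(-3)|\le6^i$. Summing over $i\le D$ gives $|\beta_j(c)|=O(6^D)$.
\end{proof}

\subsection{Averaging over splits}

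\begin{proof}[Proof of Lemma~\ref{lem:hybrid}]
We replace the factors of $p(x)^j$ by indicators one at a time:
\[
J_j(x)-p(x)^j=\sum_{i=0}^{j-1}p(x)^{j-1-i}J_i(x)\big(\one[Z_{r+i+1}=x]-p(x)\big).
\]
It suffices to bound the contribution of each $i$ by $\tau^{j-1}\sqrt{8b/m}$.

Fix $i$, and write $S=(X_1,\dots,X_{r+m})$. Let $U$ be the set of positions of $S$ that the reordering puts in the first $r+i$ places. Given $U$, the ordering of $U$ and the ordering of its complement are independent and uniform. The first determines $T$ and $J_i$, and the second determines $Z_{r+i+1}$. Define
\[
g_{a,U}(x)=p(x)^{j-1-i}\cdot\big(\text{the average of }f_a(x,T)J_i(x)\text{ over the orderings of }U\big).
\]
This function depends only on the samples at positions in $U$.

We claim that $|g_{a,U}(x)|\le\tau^{j-1}$. If $g_{a,U}(x)\ne0$, then $p(x)\le\tau$, and $x$ occurs at most $D+i\le2D$ times among the positions in $U$. The fraction of orderings of $U$ that end in $i$ copies of $x$ is then at most $(2D/r)^i\le\tau^i$. This proves the claim.

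The $i$th term of the quantity in the lemma is the average, over all sets $U$ of $r+i$ positions, of
\[
\frac1{m-i}\sum_{h\notin U}g_{a,U}(X_h)-\sum_xp(x)\,g_{a,U}(x).
\]
By convexity we may move $\max_a|\cdot|$ inside the average over $U$. Now fix $U$ and condition on the samples in it. The display is then an average of $m-i\ge m/2$ independent variables bounded by $\tau^{j-1}$, minus its mean. By Hoeffding's lemma, the expected maximum of its magnitude over the $2^b$ values of $a$ is at most
\[
\tau^{j-1}\sqrt{\frac{2\log(2\cdot2^b)}{m-i}}\le\tau^{j-1}\sqrt{8b/m}.\qedhere
\]
\end{proof}

\subsection{Adding up the errors}

\begin{proof}[Proof of Proposition~\ref{prop:validate}]
Call $x$ \emph{frequent} if $N_x>D$ and \emph{rare} otherwise. Call it \emph{heavy} if $p(x)>\tau$ and \emph{light} otherwise. Inside the average $\langle\cdot\rangle$, we split $\widehat L_a-L_a$ into four parts. Our bounds on the first three do not depend on $a$. Note that, unconditionally, $Z_1,\dots,Z_{r+m}$ are independent draws from $p$.

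\emph{Frequent elements.} These contribute at most $2\langle\sum_{x:N_x>D}|N_x/r-p(x)|\rangle$. There are at most $r/D$ frequent elements, and $\E\sum_x(N_x/r-p(x))^2\le1/r$. By Cauchy--Schwarz the expected contribution is at most $2/\sqrt D$.

\emph{Rare heavy elements.} Since $|\phi_c(y)-c|\le2y$, these contribute at most
\[
\Big\langle\sum_{x\text{ heavy}}\one[N_x\le D]\Big(2p(x)+O(6^D)\sum_{j=1}^D\tau^{1-j}J_j(x)\Big)\Big\rangle .
\]
Let $v=p(x)/\tau>1$. The count $N_x$ has mean $40Dv$, so a Chernoff bound gives $\Pr[N_x\le D]\le e^{-5Dv}$. The indicator $J_j(x)$ is independent of $N_x$, and $\E\,\tau^{1-j}J_j(x)=p(x)v^{j-1}\le p(x)e^{Dv}$. Summing over $x$, the expected contribution is $O(D\,6^De^{-4D})$.

\emph{Rare light elements: approximation.} Replace $\phi_{q(x)}(p(x))$ by the polynomial of Lemma~\ref{lem:poly}. This changes only the terms with $q(x)\ne0$, of which there are at most $k$. By Cauchy--Schwarz and $k\le rD$, the total change is
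\[
O\Big(\frac{\sqrt{k\tau}}D+\frac{k\tau}{D^2}\Big)=O\Big(\sqrt{\frac k{rD}}\Big).
\]

\emph{Rare light elements: fluctuation.} What remains is
\[
\sum_{j=1}^D\tau^{1-j}\Big\langle\sum_{x\text{ rare and light}}\beta_j(q(x))\big(J_j(x)-p(x)^j\big)\Big\rangle .
\]
Average $\beta_j(q(x))$ over the coins of $A_a$, and divide by the common bound $O(6^D)$ on the coefficients. Restricted to rare light elements, this is a function $f_a(x,T)$ as in Lemma~\ref{lem:hybrid}. Since $\sqrt{b/m}\le e^{-4D}$, the expected maximum over $a$ of the magnitude of this part is $O(D^26^De^{-4D})$.

As $6e^{-4}<1$ and $k\ge r$, all four bounds are $O(\sqrt{k/(rD)})$. Finally $D\ge\frac1{16}\log(m/b)$, because $D\ge1$.
\end{proof}

\section{Proof of the upper bounds}\label{ap:upper}

\subsection{Forging the held-out samples}

\begin{proof}[Proof of Lemma~\ref{lem:pad}]
Condition on the first $h$ samples, and compare $A'$ with a run of $A$ on $n$ genuine samples that begin with the same $h$.

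\emph{When $\rho\ge\rho_0$.} Let $V=\sum_x\nu(x)^2/p(x)$, summed over the support of $p$. Insert one draw from $\nu$ at a uniform position among $t-1$ independent draws from $p$. The density of the result with respect to $p^{\otimes t}$ is $\frac1t\sum_i\nu(x_i)/p(x_i)$, which has mean $1$ and variance at most $V/t$. For $t\ge n/4$, the result is therefore within total variation distance $\frac12\sqrt{V/t}\le\sqrt{V/n}$ of $p^{\otimes t}$.

Our list starts with $n-m-h\ge n/4$ genuine samples, and further insertions cannot increase total variation distance. So the $m$ insertions together cost at most $m\sqrt{V/n}$. Moreover $(C_x-1)_+^2\le C_x(C_x-1)$, which has expectation at most $h^2p(x)^2$. Hence
\[
\E\big[V\one[\rho\ge\rho_0]\big]\le\frac1{h^2\rho_0^2}\sum_x\frac{h^2p(x)^2}{p(x)}=\frac1{\rho_0^2}.
\]
Errors are at most $3$, so this case adds at most $3m/(\rho_0\sqrt n)=3\sqrt{\rho_0}$ to the expected error.

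\emph{When $\rho<\rho_0$.} Let $P_k$ be the largest mass that $p$ gives to a set of $k$ elements. Here $A'$ has error $1$, and $A$ always has error at least $1-P_k$. So this case adds at most $P_k\Pr[\rho<\rho_0]$.

The number $h\rho$ counts the samples that repeat an earlier one. Thus
\[
\E\rho=\frac1h\sum_xp(x)\sum_{i=0}^{h-1}\big(1-(1-p(x))^i\big)=\Omega\Big(\sum_xp(x)\min\{1,np(x)\}\Big).
\]
The elements with $p(x)>1/n$ therefore have total mass $O(\E\rho)$. By Cauchy--Schwarz, any $k$ of the others have total mass $O(\sqrt{k\,\E\rho/n})$. Since $k\ge n$ and $\rho\le1$, we get $P_k=O(\sqrt{k\,\E\rho/n})$.

If $\E\rho\le2\rho_0$, this gives $P_k=O(\sqrt{k\rho_0/n})$. Suppose instead that $\E\rho>2\rho_0$. Changing one sample changes $h\rho$ by at most $1$, so $\mathrm{Var}(\rho)\le1/h$ by the Efron--Stein inequality. Then $\Pr[\rho<\rho_0]\le1/(h\rho_0^2)=O(\rho_0)$, because $\rho_0^3=m^2/n\ge1/n$.

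In total, the expected error grows by $O(\sqrt{k\rho_0/n})$, as claimed.
\end{proof}

\subsection{Proof of the second parts of Theorems~\ref{thm:main} and~\ref{thm:general}}

Conservative learners have width $n$, so it suffices to treat Theorem~\ref{thm:general}.

Given $S$, the expected error of Algorithm~\ref{alg:select} is $L_{\hat a}(S)$. For each $a$ we have $L_{\hat a}\le L_a+2\max_{a'}|\widehat L_{a'}-L_{a'}|$ and $\E L_a=\err(A_a,p)$. By Proposition~\ref{prop:validate}, the algorithm therefore has error at most
\begin{equation}\label{eq:select}
\min_a\err(A_a,p)+O\Big(\sqrt{\frac k{r\log(m/b)}}\Big).
\end{equation}

Let $K=(s+\sqrt n)/b$. If $K<8$ or $\eps=1$, then $\eps=\Omega(1)$, and the zero vector, whose error is $1$, suffices. Assume neither holds.

If $s\ge\sqrt n$, run Algorithm~\ref{alg:select} with $r=n$ and $m=s$. Then $m/b\ge K/2$, and~\eqref{eq:select} is the required bound.

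If $s<\sqrt n$, then $\sqrt n/b\ge K/2$. Take $m=\big\lceil\sqrt{b\sqrt n}\,\big\rceil$, so that $m/b\ge\sqrt{K/2}\ge2$ and $m/\sqrt n\le2\sqrt{2/K}\le1$. Use Algorithm~\ref{alg:pad} to convert each $A_a$ into a learner using $r=n-m$ samples, and run Algorithm~\ref{alg:select} on the converted learners. This uses $n$ samples. By Lemma~\ref{lem:pad} and~\eqref{eq:select}, the error exceeds $\min_a\err(A_a,p)$ by at most
\[
O\left(\sqrt{\frac kn}\,\Big(K^{-1/6}+\frac1{\sqrt{\log K}}\Big)\right)=O(\eps).
\]
This completes the proof.\qed

\end{document}
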